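# Stability Analysis of Half-Duplex Buffered Cognitive Relay Networks with Low Link Availability

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the stability region of a large-coverage cognitive network with any number of half-duplex buffered relays. Each relay uses one link per slot, other secondary interference is neglected, and link states are known and independent given the state of the primary users. We show that, when links between relays have low availability, their randomness can be replaced by an explicit linear program in which every relay has an *exponentially distributed capacity*. The program is exact whenever these links form a forest and each is usable with probability below 1/2. No program of this form extends beyond 1/2. On an arbitrary topology its relative error is $O(\sqrt{\zeta\ln(1/\zeta)})$, where $\zeta$ bounds the availability between any two relays. This bound is uniform in the network size, the degrees and the traffic, and its exponent is optimal. As an application, we obtain the buffer gain of a long layered network under primary blockage.

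## I. INTRODUCTION

A secondary user (SU) that transmits over a long distance is silenced by any of the many small primary users (PUs) in its beam. Chen, Lau, Zhang and Qiu [1] showed that a half-duplex relay helps in two ways. It shortens the links, and its buffer lets one hop work while the other is blocked. They analyzed one relay under a fixed priority rule, using a decoupling approximation. Their work raises a basic question: how much traffic can a *network* of such relays carry under the best protocol?

Optimal link selection for one buffered relay was studied in [2], [3]. For general networks, backpressure is throughput-optimal, and the stability region is an average of polytopes over all patterns of link states [4], [5]. That description is exponentially large. Explicit descriptions are known for static links [6] and for a single server with random connectivity [7], [8]. With random links and several half-duplex nodes, the problem is to evaluate the expected maximum weight matching of a random graph for all weights at once. Limits of this quantity are known for homogeneous or few-type random graphs [9]–[13], and a sharp worst-case bound is known for vanishing edge probabilities and expected degrees at most one [14]. To our knowledge, no explicit description of the whole region was available for inhomogeneous networks, even on trees.

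In this paper we give one. Each node is split into a continuum of copies $s\in(0,1)$ with capacities $\ln(1/s)$, and traffic flows deterministically between the copies. For links that are independent given the PU state, Theorem 1 shows that this linear program is exact on forests whose links between half-duplex nodes have availability below 1/2. Theorem 2 bounds its error on every topology when those links are rarely usable, which is the large-coverage regime of [1]. Theorem 3 allows any availabilities if the traffic is spread over many links. The program is solved for each PU state and then averaged. We do not analyze delay.

Several tools come from elsewhere. Exponential variables attached to vertices appear in Wästlund's formulas for complete graphs [15]. The recursion that we use on trees is standard [10], [12], and our link capacity arises from an elimination of edge variables like that in [16]. The two halves of Theorem 2 follow the spirit of the interpolation [17] and cavity [18] methods, and rate-proportional thinning is used in [19]. The uniform error bound rests on the interaction estimate in Lemma 2.

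## II. SYSTEM MODEL

### A. Assumptions for SU Transmission

Time is slotted. The network has finitely many *nodes* and *terminals*, all with unlimited buffers. A node is half-duplex and takes part in at most one transmission per slot. A terminal has a separate radio for each of its links, so it imposes no constraint. Any station with only one link, such as the source or the destination in [1], may be regarded as a terminal.

An *inner link* joins two nodes, and a *terminal link* joins a node to a terminal. A link may be one-way or two-way. In each slot it is either unusable or able to carry one packet, and the scheduler knows which. We write $\ell=uv$ for a link with ends $u$ and $v$. Beams are narrow, so there is no other interference among SUs.

Packets are routed without coding. Each commodity has a set of destinations and bounded arrivals that are i.i.d. over slots.

### B. Assumptions for PU Activities

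The PU positions are arbitrary. Let $\sigma$ be the joint state of the PUs that can block more than one link. It evolves as a finite irreducible Markov chain with stationary law $\pi_\sigma$, so it may be bursty in both space and time. Given this chain, link $\ell$ is usable with probability $p_\ell^\sigma<1$, independently over links and slots. This probability accounts for fading and for memoryless PUs that affect only $\ell$.

### C. Availability of a Link

We usually fix $\sigma$ and drop it from the notation. We call $p_\ell$ the *availability* of $\ell$ and

$$c_\ell=-\ln(1-p_\ell)$$

its *intensity*. The network is *$\zeta$-weak* if the links joining any two nodes have total intensity at most $\zeta$. This restricts neither the degrees nor the terminal links.

In the model of [1] with path-loss exponent $\nu$, an unblocked link of length $D$ at the optimal power is usable with probability $\exp\{-\Theta(D^{2\nu/(\nu+2)})\}$. Long links are therefore weak in every PU state.

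## III. PROTOCOL DESCRIPTIONS

A *matching* is a set of usable links no two of which share a node.

**Fixed-Weight (FW) Protocol:** Given link weights $w\ge0$, activate a matching of maximum weight in each slot.

**Backpressure (BP) Protocol:** Do the same, with the weight of a link equal to the largest backlog difference across it, and serve a commodity that attains this difference [4].

**Alternating (ALT) Protocol:** In a layered network, use the odd hops in odd slots and the even hops in even slots, with a maximum matching on each hop. This is our baseline. For one relay with equal links, it has the same throughput as the simple decode-and-forward protocol of [1].

## IV. ANALYSIS OF STABILITY PERFORMANCE

### A. Stability Definitions and the Linear Program

**Stability Region:** The network is stable if its time-averaged expected backlog is bounded. Let $\Lambda$ be the closure of the set of arrival rate vectors that some protocol stabilizes.

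For a fixed PU state, let $R$ be the set of mean link activation vectors of all randomized rules that choose a matching from the usable links. By [4], [5], $\Lambda$ consists of the arrival rates that can be routed as a multicommodity flow with link loads in $\sum_\sigma\pi_\sigma R^\sigma$, and BP stabilizes its interior. It thus suffices to describe $R$.

For $w\ge0$, the support function $h(w)=\max_{x\in R}w\cdot x$ is the expected weight activated by FW.

**The Linear Program:** Give each link a bounded capacity function $k_\ell(s,t)\ge0$ on $(0,1)^2$. Its arguments are *labels*, one for each end. Let $R^*(k)$ be the set of vectors $x_\ell=\iint f_\ell$ obtained from measurable functions with

$$0\le f_\ell\le k_\ell,\qquad \sum_{\ell\ni v}\int_0^1 f_\ell(s,t)\,dt\le\ln\frac1s\quad\text{for every node $v$ and a.e. } s. \tag{1}$$

In the constraint for $v$, the label $s$ belongs to $v$ and $t$ to the other end. Define $\Lambda^*(k)$ like $\Lambda$, with $R^*(k)$ in place of $R$ in each PU state.

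We use two choices of $k$. The *flat* choice $c$ has $k_\ell\equiv c_\ell$. The *refined* choice $k^\circ$ has $k^\circ_\ell\equiv c_\ell$ on terminal links, while on an inner link with $p_\ell=p<1/2$,

$$k^\circ_\ell(s,t)=\frac{p}{\sqrt{\max\{1-2p(s+t)+p^2(s-t)^2,\ (1-2p)^2\}}}. \tag{2}$$

On such a link, both $c_\ell$ and $k_\ell^\circ$ lie between $p$ and $p/(1-2p)$.

**Duality:** A *price system* assigns a bounded measurable function $y_v\ge0$ to each node, and zero to each terminal. Put

$$\Phi(w,y)=\sum_v\int_0^1y_v(s)\ln\frac1s\,ds+\sum_{\ell=uv}\iint k_\ell(s,t)\big(w_\ell-y_u(s)-y_v(t)\big)^+ds\,dt .$$

The set $\{0\le f\le k\}$ is convex and weak* compact. Sion's minimax theorem [20], applied to the Lagrangian of (1), gives

$$h^*(w):=\max_{x\in R^*(k)}w\cdot x=\inf_y\Phi(w,y). \tag{3}$$

Both $R$ and $R^*(k)$ are compact, convex and down-closed in the nonnegative orthant. Inclusions between their multiples therefore follow from inequalities between $h$ and $h^*$ for $w\ge0$.

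### B. Stability Analysis for Relay Trees

Suppose that the inner links form a forest, with no parallel links, and have availabilities below 1/2. Take $k=k^\circ$.

**An Integral Identity:** Let $\alpha,\beta\in[0,1]$, $s=\alpha(1-p\beta)$ and $t=\beta(1-p\alpha)$. We claim that

$$\int_0^t k^\circ_\ell(s,t')\,dt'=-\ln(1-p\beta). \tag{4}$$

Hold $s$ fixed and let $\beta'$ run from 0 to $\beta$. Put $\alpha'=s/(1-p\beta')\le\alpha$ and $t'=\beta'(1-p\alpha')$. Direct calculation gives

$$1-2p(s+t')+p^2(s-t')^2=(1-p\alpha'-p\beta')^2,\qquad \frac{dt'}{d\beta'}=\frac{1-p\alpha'-p\beta'}{1-p\beta'} .$$

Since $1-p\alpha'-p\beta'\ge1-2p>0$, we obtain $k^\circ_\ell\,dt'=p\,d\beta'/(1-p\beta')$, which proves (4).

**Breaking Ties:** Fix $w\ge0$ and $\theta>0$. Give every terminal link its own terminal. Let each node and terminal $v$ earn a reward $o_v$ when idle, with the $o_v$ independent and uniform on $(0,\theta)$. Choose the matching that maximizes weight plus idle rewards, and let $x\in R$ be its mean activation vector. Then

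$$h(w)-O(\theta)\le w\cdot x\le h(w), \tag{5}$$

where the constant depends only on the network.

Let $X_u$ be the drop in the optimal total when $u$ is deleted. Let $X_{u\setminus\ell}$ be the same quantity in the network without $\ell$. On a forest,

$$X_u=\max\Big\{o_u,\ \max_{\ell=uv\text{ usable}}\big(w_\ell-X_{v\setminus\ell}\big)\Big\}, \tag{6}$$

and $X_{u\setminus\ell}$ satisfies (6) with $\ell$ omitted. The terms in (6) are independent. By induction, all the variables $X$ have continuous laws on $(0,\infty)$. Almost surely, $\ell$ is active exactly when its term attains the maximum.

Let $F_u$ and $y_u$ be the distribution function and quantile function of $X_u$. For $\ell=uv$ and $z\ge0$, put

$$\alpha(z)=\Pr\{X_{u\setminus\ell}\le z\},\quad \beta(z)=\Pr\{X_{v\setminus\ell}\le w_\ell-z\},\quad H_{\ell,u}(z)=-\ln(1-p_\ell\beta(z)).$$

Independence gives

$$F_u(z)=\alpha(1-p_\ell\beta),\qquad F_v(w_\ell-z)=\beta(1-p_\ell\alpha), \tag{7}$$

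$$F_u(z)=\min\{1,z/\theta\}\exp\Big\{-\sum_{\ell\ni u}H_{\ell,u}(z)\Big\}. \tag{8}$$

**A Feasible Point:** On an inner link, define

$$f_\ell(s,t)=k^\circ_\ell(s,t)\,\mathbf 1\{y_u(s)+y_v(t)\le w_\ell\}.$$

On a terminal link at node $u$, define $f_\ell(s,t)=H_{\ell,u}(y_u(s))$, which is at most $c_\ell$.

Fix $s$ and let $z=y_u(s)$, so that $F_u(z)=s$. The indicator above equals one exactly for $t\le F_v(w_\ell-z)$. By (4) and (7), links of both kinds satisfy

$$\int_0^1f_\ell(s,t)\,dt=H_{\ell,u}(y_u(s)).$$

The same holds at the other end of an inner link, because $k_\ell^\circ$ is symmetric. By (8), the node constraints in (1) hold, with equality whenever $y_u(s)\ge\theta$.

Write $H=H_{\ell,u}$. The term of $\ell$ in (6) is absent or at most $z$ with probability $e^{-H(z)}$. Since $F_u(0)=0$ and $H(\infty)=0$, integration by parts gives

$$x_\ell=\int_0^\infty\alpha\,d(e^{-H})=-\int_0^\infty F_u\,dH=\int_0^\infty H\,dF_u=\iint f_\ell .$$

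Thus $x\in R^*(k^\circ)$.

**Optimality:** Use the quantile functions of the nodes as prices, with price zero at terminals. The gap $\Phi(w,y)-w\cdot x$ equals

$$\sum_u\int y_u(s)\Big[\ln\frac1s-\sum_{\ell\ni u}\int f_\ell\,dt\Big]ds+\sum_\ell\iint\big[k^\circ_\ell(w_\ell-y_u-y_v)^+-f_\ell\,(w_\ell-y_u-y_v)\big].$$

A node contributes at most $\theta$, because its constraint is slack only where $y_u<\theta$. An inner link contributes zero. A terminal link contributes at most $c_\ell\theta$, because $f_\ell=c_\ell$ where $y_u\le w_\ell-\theta$ and $f_\ell=0$ where $y_u\ge w_\ell$.

Hence $w\cdot x\le h^*(w)\le w\cdot x+O(\theta)$. Combining this with (5) and letting $\theta\to0$ proves our first result.

*Theorem 1:* If the inner links form a forest and have availabilities below 1/2, then $R=R^*(k^\circ)$. If this holds in every PU state, then

$$\Lambda=\Lambda^*(k^\circ).$$

*Remark 1:* With a single node, (1) gives $\sum_{\ell\in A}x_\ell\le1-\prod_{\ell\in A}(1-p_\ell)$ for each set $A$ of links, which is the region of [7]. The system of [1] is the case of two terminal links.

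### C. Stability Analysis for Arbitrary Topologies

We now use the flat capacities. The link terms of $\Phi$ then depend only on the laws of the variables $Y_v=y_v(U_v)$, where the $U_v$ are independent and uniform. For a given law, the node term is smallest when $y_v$ is nondecreasing. So in (3) we may take

$$\Phi(w,Y)=\sum_vC(Y_v)+\sum_\ell c_\ell g_\ell,\qquad g_\ell=\mathbb E(w_\ell-Y_u-Y_v)^+,$$

where

$$C(Y)=\int_0^\infty\psi(\Pr\{Y\le z\})\,dz,\qquad \psi(q)=\int_q^1\ln\frac1s\,ds=1-q+q\ln q .$$

The first lemma will remove all dependence on the degrees.

*Lemma 1:* Let $0<a<1$.

(i) Given $w$ and $Y$, put $b_v=y_v(a)$, $Y_v'=(Y_v-b_v)^+$ and $w'_\ell=(w_\ell-b_u-b_v)^+$. Then

$$\sum_vb_v+\Phi(w',Y')\le\frac{\Phi(w,Y)}{\psi(a)},\qquad \sum_\ell c_\ell w'_\ell\le\frac{\Phi(w,Y)}{a^2}.$$

Moreover, $w\cdot x\le\sum_vb_v+w'\cdot x$ for every $x$ in $R$ or $R^*(c)$.

(ii) If $x\in R^*(c)$ and $c'_\ell=\min\{c_\ell,x_\ell/a^2\}$, then $\psi(a)x\in R^*(c')$.

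*Proof:* We have $C(Y_v)\ge b_v\psi(a)$, so

$$b_v+C(Y_v')\le C(Y_v)+b_v(1-\psi(a))\le C(Y_v)/\psi(a).$$

Next, $(w'_\ell-Y'_u-Y'_v)^+\le(w_\ell-Y_u-Y_v)^+$. Also $g_\ell\ge a^2w'_\ell$, because $Y_u\le b_u$ and $Y_v\le b_v$ with probability at least $a^2$. Finally, in either region the rates at a node sum to at most one. These facts prove (i).

For (ii), let $f$ represent $x$. By (1),

$$w'\cdot x\le\sum_vC(Y'_v)+\sum_\ell\mathbb E\big[f_\ell(U_u,U_v)(w'_\ell-Y'_u-Y'_v)^+\big].$$

The term of $\ell$ is at most $\min\{c_\ell g_\ell,x_\ell w'_\ell\}\le c'_\ell g_\ell$. Thus $\psi(a)\,w\cdot x\le\sum_vC(Y_v)+\sum_\ell c'_\ell g_\ell$ for all $w$ and $Y$, and (3) applies. ∎

**Poisson Form:** Replace each link $\ell$ by a Poisson($c_\ell$) number of parallel edges of weight $w_\ell$. Each edge of a terminal link ends in its own leaf. Call this multigraph $G$, and write $M^0(\cdot)$ for the maximum matching weight. Then $h(w)=\mathbb EM^0(G)$.

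Consider a Poisson process of *offers* with finite intensity measure $\mu$, and let $T(z)=\mu((z,\infty))$. Let $O_1\ge O_2$ be its two largest positive points, with missing points set to zero. For $z\ge0$,

$$\Pr\{O_1\le z\}=e^{-T(z)},\qquad \Pr\{O_2>z\}=\psi(e^{-T(z)}).$$

Concavity gives $1-e^{-T}\le\psi(q)+qT$ for all $q\in[0,1]$. Integrating over $z$, we obtain for every price $Y$

$$\mathbb EO_2=C(O_1),\qquad \mathbb EO_1\le C(Y)+\int\mathbb E(z-Y)^+\mu(dz). \tag{9}$$

**Random Taxes:** Let the network be $\zeta$-weak, with $0<\zeta\le1/2$ and $\tau:=\sqrt{\zeta\ln(1/\zeta)}<1/40$. Set

$$\eta=\zeta^3,\qquad L=\ln(1+\eta^{-2}),\qquad \delta=\sqrt{\zeta L}.$$

Then $\zeta\le\tau^2$ and $\delta\le2.5\tau<1/16$. Given $w$, put

$$S=\sum_\ell c_\ell w_\ell,\qquad m_v=\sum_{\ell\ni v}c_\ell w_\ell,\qquad d_v(r)=r+\eta m_v .$$

Nodes with $m_v=0$ can be discarded.

Each node receives an independent *tax* $r_v$. The tax is zero with probability $1-\delta$, and the remaining mass has density $\delta/(L\,d_v(r))$ on $(0,m_v/\eta)$. Leaves are untaxed.

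Let $H$ be a finite weighted multigraph on some of the nodes and some leaves. Let $M(H)$ be its maximum matching weight when each edge $uv$ has its weight reduced by $r_u+r_v$. In this subsection, define

$$X_u(H)=M(H)-M(H-u)\ \text{ computed with }r_u=0,\qquad P_u(H)=\max\{r_u,X_u(H)\}.$$

With the actual tax, $M(H)-M(H-u)=(X_u(H)-r_u)^+$. Considering the partner of $u$ gives

$$X_u(H)=\max\Big\{0,\ \max_{e=uv}\big(w_e-P_v(H-u)\big)\Big\}. \tag{10}$$

We call the terms $w_e-P_v(H-u)$ the offers to $u$.

For distinct nodes $u,v$ of $H$, define the following with $r_u=r_v=0$:

$$A=X_u(H-v),\qquad B=X_v(H-u),$$

$$I=I_{uv}=M(H)-M(H-u)-M(H-v)+M(H-u-v).$$

As a function of $r_v$, we then have

$$X_u(H)=A+(B+I-r_v)^+-(B-r_v)^+ . \tag{11}$$

Call a node *light* if all its edges have weight at most $m_v/\eta$. The taxes keep the total interaction between light nodes small on every graph.

*Lemma 2:* Summing over unordered pairs of light nodes of $H$,

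$$\sum_{\{u,v\}}\mathbb E|I_{uv}|\le\frac L\delta\big(2M^0(H)+\eta S\big).$$

*Proof:* By (10) and induction, $X_u$ is a piecewise linear function of the taxes and is 1-Lipschitz in the maximum norm. Given which taxes are positive, those taxes have a joint density. Hence, almost surely,

$$\sum_{v\ne u}\mathbf 1\{r_v>0\}\,|\partial X_u/\partial r_v|\le1. \tag{12}$$

By (11), $X_u$ varies with $r_v$ only while $(X_u,r_v)$ runs along a segment $\Sigma$ of slope $\pm1$. This segment joins $(A+I,B)$ to $(A,B+I)$ if $I\ge0$, and joins $(A+I,B+I)$ to $(A,B)$ if $I<0$. Exchanging $u$ and $v$ gives the same segment with its coordinates swapped. If both nodes are light, then $\Sigma\subset[0,m_u/\eta]\times[0,m_v/\eta]$.

Multiply (12) by $d_u(X_u)$ and take expectations. For light $u$,

$$\mathbb E\,d_u(X_u)\ge\frac\delta L\sum_{v\ne u\text{ light}}\mathbb E\int_{(z,z')\in\Sigma}\frac{d_u(z)}{d_v(z')}\,|dz'| .$$

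Now sum over $u$. Each pair receives a ratio plus its reciprocal, which is at least 2, over a range of length $|I|$. Therefore

$$\sum_{\{u,v\}}\mathbb E|I_{uv}|\le\frac L{2\delta}\sum_u(\mathbb EX_u+\eta m_u).$$

If $r_u=0$, then $X_u$ is at most the weight of the edge covering $u$ in an optimal taxed matching, and is zero if there is no such edge. Since $X_u$ does not depend on $r_u$, we get $(1-\delta)\sum_u\mathbb EX_u\le2M^0(H)$. Together with $\sum_um_u\le2S$, this proves the lemma. ∎

For an inner link $\ell=uv$ with both ends in $H$, put $J_\ell(H)=\min\{|I_{uv}|,w_\ell\}$. For other links put $J_\ell=0$.

Let $H$ be random and independent of the taxes. Suppose that each node has probability at most $\eta$ of being in $H$ and not light. Bound $J_\ell$ by $w_\ell$ when an end is not light, and otherwise use $\zeta$-weakness and Lemma 2. Since $\zeta L/\delta=\delta$,

$$\sum_\ell c_\ell\,\mathbb EJ_\ell(H)\le2\delta\,\mathbb EM^0(H)+3\zeta^3S. \tag{13}$$

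This applies to $G$, because the links at $v$ with $w_\ell>m_v/\eta$ have total intensity at most $\eta$.

**Converse:** Fix prices $Y$. For $0\le\rho\le1$, form $G_\rho$ from $G$ by keeping each node independently with probability $\rho$ and deleting the others with their leaves. Then, for each inner link $\ell$ and each ordering $(u,v)$ of its ends with $u$ kept, attach to $u$ a Poisson$((1-\rho)c_\ell)$ number of new leaves. Their edge weights are independent copies of $(w_\ell-Y_v)^+$.

Let $\phi(\rho)=\mathbb EM(G_\rho)$. Then $\phi(0)=0$. Retaining the untaxed edges of a maximum matching of $G$ shows that $\phi(1)\ge(1-\delta)^2h(w)$.

A new leaf of weight $z$ at $u$ raises $M$ by $(z-P_u)^+$. As $M$ is bounded, we may differentiate in the Bernoulli and Poisson parameters [21, Ch. 19]. Writing $\mathbf 1_u$ for the indicator that $u$ is kept,

$$\phi'(\rho)=\sum_v\mathbb E[(X_v-r_v)^+\mid v\text{ kept}]-\sum_{\ell\text{ inner},\,(u,v)}c_\ell\,\mathbb E\big[\mathbf 1_u(w_\ell-Y_v-P_u(G_\rho))^+\big].$$

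The graph $G_\rho-v$ is independent of whether $v$ is kept. Given this graph and the taxes, the offers to a kept node $v$ form a Poisson process. So (9) gives

$$\mathbb E[X_v\mid v\text{ kept}]\le C(Y_v)+\sum_{\ell\ni v\text{ terminal}}c_\ell g_\ell+\sum_{\ell=uv\text{ inner}}c_\ell\Big\{(1-\rho)g_\ell+\mathbb E\big[\mathbf 1_u(w_\ell-Y_v-P_u(G_\rho-v))^+\big]\Big\}.$$

The terms containing $P_u$ in the last two displays agree if $v$ is not kept. By (11), they otherwise differ by at most $J_\ell(G_\rho)$. Hence

$$\phi'(\rho)\le\sum_vC(Y_v)+\sum_{\text{terminal}}c_\ell g_\ell+2(1-\rho)\sum_{\text{inner}}c_\ell g_\ell+2\sum_\ell c_\ell\,\mathbb EJ_\ell(G_\rho). \tag{14}$$

At a kept node, link $\ell$ produces on average $c_\ell$ edges, each of weight at most $w_\ell$. Thus (13) applies to $G_\rho$. Applying (9) to the best new leaf at each node gives $\mathbb EM^0(G_\rho)\le h(w)+2\Phi(w,Y)$. Integrating (14) over $\rho$ now yields

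$$(1-6\delta)h(w)\le(1+8\delta)\Phi(w,Y)+6\zeta^3S .$$

Apply this inequality to the pair $(w',Y')$ of Lemma 1(i) with $a=\zeta$. Its value of $S$ is at most $\Phi(w,Y)/\zeta^2$, and $h(w)\le\sum_vb_v+h(w')$. Minimizing over $Y$ gives

$$(1-6\delta)\,\psi(\zeta)\,h(w)\le(1+8\delta+6\zeta)\,h^*(w). \tag{15}$$

**Achievability:** Condition on the taxes. Call a link or edge *untaxed* if neither end is taxed. For an untaxed node $v$, let $Y_v$ have the conditional law of $X_v(G)$ given $G-v$. These laws form a random price system. Let $O_{2,v}$ be the second largest positive offer to $v$, or zero if there is none. By (9),

$$\mathbb EO_{2,v}=\mathbb E\,C(Y_v). \tag{16}$$

Take an optimal taxed matching $\mathcal M$ of $G$. If $e\in\mathcal M$ covers an untaxed node $v$, then $e$ makes the largest offer to $v$, so $O_{2,v}=X_v(G-e)\le w_e$. If $v$ is uncovered, then $O_{2,v}=0$. It follows that

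$$M^0(G)\ge\sum_{v\text{ untaxed}}O_{2,v}+\sum_{e=uv\in\mathcal M\text{ untaxed}}\big(w_e-X_u(G-e)-X_v(G-e)\big). \tag{17}$$

For an untaxed edge $e=uv$, evaluate $A,B,I,J$ in $G-e$. If $v$ is a leaf, take $A=X_u$ and $B=I=J=0$. The summand of $e$ in (17) is $w_e-A-B-2I$.

The gain from forcing $e$ into the matching, relative to $M(G-e)$, is $w_e-A-B-I$. If $e\in\mathcal M$, this gain is nonnegative, and so $I\le J$. If $e\notin\mathcal M$, the gain is nonpositive. In either case, the contribution of $e$ to (17) is at least

$$(w_e-A-B-I)^+-J\ge(w_e-A-B)^+-2J .$$

The Mecke formula [21, Ch. 4] states that $\mathbb E\sum_e\varphi(G-e)=c_\ell\,\mathbb E\varphi(G)$, where $e$ ranges over the edges of link $\ell$. With (16), it gives

$$h(w)\ge\sum_{v\text{ untaxed}}\mathbb E\,C(Y_v)+\sum_{\ell\text{ untaxed}}c_\ell\,\mathbb E\big[(w_\ell-A-B)^+-2J_\ell\big], \tag{18}$$

with $A,B,J_\ell$ now evaluated in $G$.

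For an untaxed inner link $\ell=uv$, form $G^u$ by resampling all edges at $u$. Form $G^v$ from $G$ in the same way, independently. Each has the law of $G$. Given $G$, the variables

$$X_u(G^u)=A(G^u)+I(G^u),\qquad X_v(G^v)=B(G^v)+I(G^v)$$

are independent and have the laws of $Y_u$ and $Y_v$.

The pair $(A(G^u),B(G^v))$ has the law of $(A(G),B(G))$. Indeed, both pairs are computed from $G-u-v$ and from independent sets of edges at $u$ and at $v$, excluding the edges $uv$. Therefore

$$\mathbb Eg_\ell\le\mathbb E(w_\ell-A-B)^++2\,\mathbb EJ_\ell .$$

For a terminal link this holds with equality.

The right side of (18) is thus at least the expectation of $\Phi(w,Y)$ for the untaxed subnetwork, minus $4\sum_\ell c_\ell\mathbb EJ_\ell$. By (3), this $\Phi$ is always at least $\sum_{\ell\text{ untaxed}}w_\ell x_\ell$ for every $x\in R^*(c)$. Averaging over the taxes and using (13),

$$(1+8\delta)h(w)\ge(1-2\delta)\,w\cdot x-12\zeta^3S .$$

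Take $x$ optimal for $w$. Apply the last inequality to $\psi(\zeta)x$ and the intensities $c'$ of Lemma 1(ii) with $a=\zeta$. Thinning cannot increase $h$, and the thinned network has $S\le h^*(w)/\zeta^2$. We conclude that

$$(1+8\delta)\,h(w)\ge\big((1-2\delta)\psi(\zeta)-12\zeta\big)\,h^*(w). \tag{19}$$

Since $1-\psi(\zeta)=\zeta+\tau^2$, the relative errors in (15) and (19) are at most $14\delta+14\tau^2$. Replacing $c$ by $k^\circ$ costs at most a further factor $1-2\zeta$. The total is below $40\tau$, which establishes the following theorem.

*Theorem 2:* Let a network of any topology be $\zeta$-weak, with $0<\zeta\le1/2$, and put

$$\varepsilon=\min\big\{1,\,40\sqrt{\zeta\ln(1/\zeta)}\big\}.$$

For $k=c$ and for $k=k^\circ$,

$$(1-\varepsilon)R^*(k)\subseteq R,\qquad (1-\varepsilon)R\subseteq R^*(k).$$

If the network is $\zeta$-weak in every PU state, the same inclusions hold between $\Lambda^*(k)$ and $\Lambda$.

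*Remark 2:* The error is multiplicative on every link and flow, however unequal their rates. The constant 40 is not optimized, and the bound is informative only for very small $\zeta$.

### D. Arbitrary Availabilities and a Finite Program

**Spread Traffic:** Now allow any $p_\ell<1$. Suppose that $x\ge0$ places a total rate of at most $\xi$ between any two nodes, where $\xi$ is small. Put $a=\xi^{1/5}$.

If $x\in R^*(c)$, then Lemma 1(ii) puts $\psi(a)x$ in the flat region of a thinned network that is $a^3$-weak, and Theorem 2 applies.

If $x\in R$, fix $w$ and $Y$ and use Lemma 1(i). The links with $c_\ell>x_\ell/a^3$ contribute at most $a^3\sum_\ell c_\ell w'_\ell\le a\Phi(w,Y)$ to $w'\cdot x$. The other links form an $a^2$-weak network. By Theorem 2, they contribute at most $(1+O(a\sqrt{\ln(1/a)}))\Phi(w',Y')$. Hence $w\cdot x\le(1+O(a\ln(1/a)))\Phi(w,Y)$, and (3) completes the proof of the next result.

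*Theorem 3:* There is an absolute constant $C_0$ such that the following holds for every topology and all availabilities below one. Let $x\ge0$ have total rate at most $\xi\in(0,1/2]$ between any two nodes, and put $\varepsilon'=\min\{1,C_0\,\xi^{1/5}\ln(1/\xi)\}$. If $x$ lies in one of $R$ and $R^*(c)$, then $(1-\varepsilon')x$ lies in the other.

**Discretization:** In the flat program, restrict each $f_\ell$ to be constant on the cells of an $N\times N$ grid, with $N\ge2$. This gives an ordinary linear program with node capacities $\ln(N/j)$, $1\le j\le N$. Call its region $R^*_N$.

Its dual prices may be taken to be nondecreasing step functions. A price level with $j<N$ cells at or below it costs at least $\psi((j+1)/N)$ in the finite dual. Condition every price on not lying in its top cell. This multiplies each link term by at most $(1-1/N)^{-2}$, and the same level now costs $\psi(j/(N-1))$ in $\Phi$.

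We have $\psi(1-z)=\mathbb Ez^Q$, where $\Pr\{Q=i\}=1/(i(i-1))$ for $i\ge2$. Thus $\psi(1/N)\le(1-1/N)^2$, and Chebyshev's association inequality gives

$$\psi\Big(\frac{j+1}N\Big)\ge\psi\Big(\frac1N\Big)\,\psi\Big(\frac j{N-1}\Big).$$

So the conditioned prices have $\Phi$ at most $1/\psi(1/N)$ times the finite dual objective.

*Property 1:* For every network, $\big(1-\frac{1+\ln N}{N}\big)R^*(c)\subseteq R_N^*\subseteq R^*(c)$.

## V. ANALYSIS OF BUFFER GAIN AND TIGHTNESS

### A. Analysis of Buffer Gain

Consider layers $0,\dots,K$ of $n$ nodes each, with all $n^2$ links between consecutive layers. The PUs leave each hop clear with probability $\pi\in(0,1)$, independently over hops and slots, and otherwise block all of it. Each link of a clear hop has intensity $\gamma/n$. Packets arrive at rate $\lambda$ at each node of layer 0 and may leave at any node of layer $K$.

First consider a run of $j$ clear hops with $w\equiv1$. By symmetry and convexity, the nodes of layer $i$ may share one price law $F_i$. Put $q_i=F_i(z)$ for even $i$ and $q_i=F_i(1-z)$ for odd $i$. Then $\Phi/n$ is at least the integral over $z\in(0,1)$ of the objective in

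$$\kappa_j(\gamma)=\min_{q\in[0,1]^{j+1}}\Big[\sum_{i=0}^j\psi(q_i)+\gamma\sum_{i=1}^jq_{i-1}q_i\Big].$$

Prices with values in $\{0,1\}$ attain this minimum, so the run has $h^*=n\kappa_j(\gamma)$. The case $j=1$ is the Karp–Sipser formula [9]. Define

$$\bar\kappa=(1-\pi)^2\sum_{j\ge1}\pi^j\kappa_j(\gamma).$$

Extend the blockage pattern to a two-sided i.i.d. sequence. In each maximal clear run, use optimal primal and dual solutions that depend only on its length and are symmetric within layers. By stationarity, the primal solutions give every hop the mean rate $n\bar\kappa$, evenly spread over its links. The dual solutions, restricted to layers $0,\dots,K$, bound the sum of the $K$ hop rates by $n(K+1)\bar\kappa$.

The largest $\lambda$ in $\Lambda^*(c)$ therefore lies between $\bar\kappa$ and $(1+1/K)\bar\kappa$. Under ALT, each hop works separately for half the time, and the program gives $\pi\kappa_1(\gamma)/2$. Theorem 2 with $\zeta=\gamma/n$ transfers both values to the real network.

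*Property 2:* Fix $\gamma>0$ and $\pi$, and let $n,K\to\infty$ at any relative speed. The maximum stable rate per source tends to $\bar\kappa$, and the gain over ALT tends to

$$\Delta\lambda^*=\frac{2\bar\kappa}{\pi\,\kappa_1(\gamma)}-1 .$$

As $\gamma\to\infty$, we have $\kappa_j\to\lceil j/2\rceil$. Then $\bar\kappa\to\pi/(1+\pi)$ and $\Delta\lambda^*\to(1-\pi)/(1+\pi)$, which are the throughput and buffer gain found for one relay in [1]. As $\gamma\to0$, we have $\kappa_j/\gamma\to j$, so adaptive use of the buffers doubles the throughput.

### B. Tightness Discussions

**The Threshold 1/2:** Take a three-hop chain. The middle link has availability $p$, and the two outer links are terminal links of intensity $z$. For $w\equiv1$,

$$h=2(1-e^{-z})+pe^{-2z}.$$

The second derivative at $z=0$ is $4p-2$. On the other hand, for any fixed capacity function on the middle link, the constraints (1) are jointly linear in $f$ and $z$. Hence $h^*$ is concave in $z$.

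*Property 3:* For $p>1/2$, no capacity function depending only on $p$ makes (1), with capacities $c_\ell$ on terminal links, exact on all trees.

**The Exponent 1/2:** Take two sets of $n$ nodes, joined completely by links of weight 1 and intensity $\zeta=2(\ln n)^2/n$. Give each node a terminal link of weight 2 and availability 1/2.

Let $N_1$ and $N_2$ count the nodes on the two sides whose terminal links are unusable. Every matching has weight at most $2(2n-N_1-N_2)+\min\{N_1,N_2\}$. Since $\mathbb E|N_1-N_2|=n\binom{2n}{n}4^{-n}\ge\sqrt n/2$,

$$h(w)\le5n/2-\sqrt n/4 .$$

In the flat program, put $f_\ell=\min\{\ln(1/s),\ln2\}$ on terminal links. On inner links put $f_\ell=2\chi(s)\chi(t)/n$, where $\chi(s)=\min\{(\ln\frac1{2s})^+,\ln n\}$. Since $\int\chi=(1-1/n)/2$, these functions satisfy (1) and give $h^*(w)\ge5n/2-1$. The relative gap is thus of order at least $n^{-1/2}$.

*Property 4:* There are $\zeta$-weak networks with $\zeta\to0$ for which the relative error in Theorem 2 is $\Omega(\sqrt\zeta/\ln(1/\zeta))$.

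## VI. CONCLUSION

With links that are independent given the PU state, a half-duplex buffered relay acts as a fluid node with exponentially distributed capacity. The resulting linear program gives the exact stability region on forests whose inner availabilities are below 1/2. On every topology it is asymptotically exact as the inner links become weak, with an error of order $\sqrt\zeta$ up to logarithms. Networks that combine a strong tree with many weak cross links, and the corresponding optimal delay, remain open.
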